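# Optimal Covariance Ellipses Can Spin Infinitely Often When They Fill a Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal covariance steering when the position covariance must stay inside a tube. We ask whether the position ellipse settles on an orientation as it grows to fill the tube. We consider planar plants with two identical axes of order and relative degree two or three, nonsingular noise, and a circular tube that is binding in steady state. Double and triple integrators are included. For every horizon, the answer is negative on a nonempty open set of boundary covariances: the unique continuous-time optimal ellipse makes infinitely many turns before it fills the tube, and again when it leaves. We compute the rate of rotation and show that the behavior survives small perturbations of the data that preserve the relative degree. For the same data and a positive semidefinite state weight, the $N$-step semidefinite program produces at least a constant times $\ln N$ turns when $N$ is large.

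## I. Introduction

Covariance control began with the assignment of stationary covariances [1]. Its finite-horizon version, Covariance Steering (CS), was solved in continuous time in [2] and treated by convex programming in discrete time in [3], [4].

A formulation that keeps all covariances as decision variables was given in [5]. Rapakoulias and Tsiotras [6] extended this lossless semidefinite program (SDP) to inequality terminal conditions and linearized chance constraints. More recently, Kumagai and Oguri [7] showed that optimal history-affine policies have Markovian realizations under a broad class of constraints, including covariance upper bounds. These results give the form of the optimal policy and a way to compute it. They do not describe how the covariance meets its constraints.

The examples of [6] suggest a question of this kind. The first is a planar triple integrator. The second keeps a quadrotor in a tube by bounding the position block of the covariance by a multiple of the identity. In the plane, such a bound has three regimes: the position ellipse lies strictly inside a circle, touches it along its major axis, or coincides with it. *Does the major axis converge as the ellipse passes from the second regime to the third?* Nothing in an integrator or in its cost favors rotation, so one might expect that it does.

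The closest earlier work concerns chattering. Robbins [8] found that a scalar state constraint of order three can be reached through infinitely many touch points; see [9] for recent results on integrator chains. Junction conditions for several scalar constraints are developed in [10] under a linear independence assumption, which does not cover the apex of the semidefinite cone. Logarithmic spirals are known for Fuller's problem with the *control* restricted to a disk [11], and for a spherical pendulum version of it [12]. Our spiral ansatz, and the constants $\sqrt5$ and $126$ below, already occur there. We also borrow the blow-up technique of [11]. In our problem the control is unconstrained, the cost is strictly convex in it, and the rotation is caused by a matrix state constraint. To our knowledge, this mechanism has not been reported.

We prove two results for planar plants of relative degree two or three that are close to an isotropic plant with a binding tube (Assumption 1). Theorem 1 shows that the optimal ellipse turns infinitely often for an *open set* of problem data. The main steps are a stability analysis of the spiral and a construction of optimal trajectories with as many free parameters as there are boundary conditions. Theorem 2 shows that, for these data, the number of turns in the SDP of [6] is unbounded as the sampling is refined.

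## II. Problem Statement

Let $r\in\{2,3\}$ and $n=2r$. Consider the system

$$dx=(Ax+Bu)\,dt+D\,dw,\qquad x=(x^1,\dots,x^r),\quad x^j,u\in\mathbb R^2, \tag{1}$$

where $w$ is a standard Brownian motion. We assume that $(Ax)^j=x^{j+1}$ for $j<r$ and that $B=[0\ \cdots\ 0\ \ I]^{\mathsf T}$. The position is $Cx=x^1$. Means are taken to be zero, since mean steering decouples from the problem below.

Write $W=DD^{\mathsf T}$, $\operatorname{sym}H=H+H^{\mathsf T}$ and $\langle H,H'\rangle=\operatorname{tr}(HH')$. The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$, and $f\asymp g$ means that $f/g$ stays between two positive constants. A change of planar coordinates brings any fixed elliptical tube to the form $C\Sigma C^{\mathsf T}\preceq I$.

For a horizon $T$ and step $h=T/N$, the SDP of [6] for the Euler discretization of (1), with the tube constraint, is

$$
\begin{aligned}
\min\quad & h\sum_{k=0}^{N-1}\langle Q,\Sigma_k\rangle+\langle R,Y_k\rangle\\
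\text{s.t.}\quad & M_k=\begin{bmatrix}\Sigma_k&U_k^{\mathsf T}\\U_k&Y_k\end{bmatrix}\succeq0,\\
&\Sigma_{k+1}=[\,I+hA\ \ \ hB\,]\,M_k\,[\,I+hA\ \ \ hB\,]^{\mathsf T}+hW,\\
&C\Sigma_kC^{\mathsf T}\preceq I,\qquad\Sigma_0=\Sigma_i,\qquad\Sigma_N=\Sigma_f .
\end{aligned}\tag{2}
$$

Its continuous-time counterpart, over integrable $M(t)\succeq0$ with blocks $\Sigma,U,Y$, is

$$
\begin{aligned}
\min\quad&J=\int_0^T\langle Q,\Sigma\rangle+\langle R,Y\rangle\,dt\\
\text{s.t.}\quad&\dot\Sigma=\operatorname{sym}(A\Sigma+BU)+W,\qquad X\triangleq I-C\Sigma C^{\mathsf T}\succeq0,\\
&\Sigma(0)=\Sigma_i,\qquad\Sigma(T)=\Sigma_f .
\end{aligned}\tag{3}
$$

In both problems the terminal equality may be replaced by "$\preceq\Sigma_f$". The second moments of any admissible finite-energy control, linear or not, are feasible for (3). We call $X$ the *slack*. The last block row of $A$ and the symmetric matrices $W,Q,R$ are collected in a parameter vector $\pi$.

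**Assumption 1.** The nominal parameter $\bar\pi$ describes two identical uncoupled axes:

$$A=A_1\otimes I_2,\quad W=W_1\otimes I_2\succ0,\quad Q=Q_1\otimes I_2\succeq0,\quad R=I_2 .$$

The tube is binding in steady state. That is, for some $\bar\lambda>0$, the linear quadratic regulator with weights $(Q+\bar\lambda C^{\mathsf T}C,R)$ has a stationary covariance $\bar\Sigma$ with $C\bar\Sigma C^{\mathsf T}=I$.

The Riccati solution $\bar P$ of this regulator and $\bar\Sigma$ are both positive definite. Section VI verifies the assumption for integrators.

We use two standard facts.

- **Unstable manifold theorem** [13]. A hyperbolic fixed point of a smooth family of local diffeomorphisms persists. Its local unstable manifold is a graph over the unstable subspace and depends continuously on the parameter. Backward orbits on it converge geometrically to the fixed point.
- **Invariance of domain** [14]. A continuous injective map from an open subset of $\mathbb R^m$ into $\mathbb R^m$ has an open image.

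## III. Optimality Conditions

Let $G=R^{-1}$. An *extremal* consists of an absolutely continuous $\Sigma\succ0$, a symmetric right-continuous $P$ of bounded variation, and a finite $\mathbb S^2$-valued measure $\Lambda$ on $(0,T)$, such that

$$
\begin{aligned}
\dot\Sigma&=\operatorname{sym}\big((A+BK)\Sigma\big)+W,\qquad K=-GB^{\mathsf T}P,\\
-\dot P&=A^{\mathsf T}P+PA-K^{\mathsf T}RK+Q+C^{\mathsf T}\Lambda C,
\end{aligned}\tag{4}
$$

$$X\succeq0,\qquad\Lambda\succeq0,\qquad X\Lambda=0 . \tag{5}$$

Derivatives are understood as measures, and a measure with a density is identified with that density.

**Lemma 1.** *Let an extremal satisfy $\Sigma(0)=\Sigma_i$, $\Sigma(T)=\Sigma_f$ and $P(T)\succeq0$. Then $(\Sigma,U,Y)=(\Sigma,K\Sigma,K\Sigma K^{\mathsf T})$ is the unique solution of (3), for either terminal condition. The gain $K$ is Lipschitz, and there is no other such extremal.*

*Proof.* For a feasible $\tilde M$, integrating the derivative of $\langle P,\tilde\Sigma\rangle$ gives

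$$
J(\tilde M)=J_0+\int_0^T\!\big\langle R,[-K\ \ I]\tilde M[-K\ \ I]^{\mathsf T}\big\rangle dt+\int\langle\tilde X,\Lambda(dt)\rangle+\langle P(T),\Sigma_f-\tilde\Sigma(T)\rangle, \tag{6}
$$

where $J_0$ does not depend on $\tilde M$. The last three terms are nonnegative and vanish for the extremal. The first of them vanishes only if $[-K\ \ I]\tilde M=0$ almost everywhere, which determines $\tilde M$. Since $CB=0$, the derivative of $PB$ is bounded, so $K$ is Lipschitz.

Two such extremals therefore share $\Sigma$ and $K$. Their differences satisfy $\delta P\,B=0$ and

$$-\delta\dot P=A^{\mathsf T}\delta P+\delta P\,A+C^{\mathsf T}\delta\Lambda\,C .$$

Multiply on the right by $A^jB$ for $j=0,\dots,r-2$ in turn, and use $CA^jB=0$. This gives $\delta P\,A^{j+1}B=0$. Hence $\delta P=0$, and then $\delta\Lambda=0$. ∎

Call (4) with $\Lambda=0$ the *free field*. Let $X_j(\Sigma,P)$ be the $j$-th derivative of $X$ along this field, and put $\mathbf X=(X_0,\dots,X_{2r-1})$. Define $\mathcal G(H)=GH+HG$, a positive definite operator on $\mathbb S^2$.

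**Lemma 2.** *Near $(\bar\Sigma,\bar P,\bar\pi)$ there are smooth coordinates $(\mathbf X,\zeta)$, where $\zeta$ consists of $\pi$ and $n(n+1)-6r$ further variables. In these coordinates, and subject to (5), system (4) is equivalent to*

$$(-1)^rX^{(2r)}=\mathcal G(\Lambda)-F(\mathbf X,\zeta),\qquad\dot\zeta=g(\mathbf X,\zeta), \tag{7}$$

*with $X_j=X^{(j)}$ for $j<2r$ and with $F,g$ smooth. The nominal point is $(0,\bar\zeta)$, and there $F=2\bar\lambda I$ and $g=0$.*

*Proof.* Partition $\Sigma$ and $P$ into $2\times2$ blocks. We have $X_0=I-\Sigma_{11}$. For $1\le l<r$, the matrix $X_l$ equals $-\operatorname{sym}\Sigma_{l+1,1}$ plus a function of the blocks $\Sigma_{ij}$ with $i,j\le l$.

Assign to $P_{ij}$ the level $r+1-i-j$. The derivative $\dot\Sigma$ involves $P$ only through its last block row, whose levels are at most zero. Along the free field, $\dot P_{ij}$ equals $-P_{i-1,j}-P_{i,j-1}$ plus a function of that row, where blocks with index zero are omitted. Induction gives, for $0\le l<r$,

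$$X_{r+l}=(-1)^l\operatorname{sym}(GP_{r-l,1}\Sigma_{11})+\big(\text{function of }\Sigma\text{ and of blocks of level}<l\big).$$

Thus each $X_j$ contains a block absent from its predecessors, through a linear map onto $\mathbb S^2$. For the last block, $P_{11}$, surjectivity holds because $H\mapsto\operatorname{sym}(GH\Sigma_{11})$ is positive definite on $\mathbb S^2$.

The functions $X_0,\dots,X_{2r-2}$ do not involve $P_{11}$. Complete them by $\zeta$ to coordinates for all variables other than $P_{11}$. Then $(\mathbf X,\zeta)$ is a coordinate system.

The multiplier enters only $\dot P_{11}$. It therefore enters only $\dot X_{2r-1}$, where it contributes $(-1)^r\operatorname{sym}(G\Lambda\Sigma_{11})$. By (5), $\Lambda\Sigma_{11}=\Lambda$, which gives (7). The last claim holds because $(\bar\Sigma,\bar P,\bar\lambda I)$ is a constant extremal. ∎

We shrink this chart so that $\Sigma,P,W,R\succ0$ on it. All arcs constructed below stay in the chart and satisfy (5).

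## IV. Spiral Arcs

For $a\in\mathbb R$ and $z\in\mathbb C$, write

$$[a,z]=\begin{bmatrix}a+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&a-\operatorname{Re}z\end{bmatrix},\qquad\Gamma=[1,-z/|z|].$$

The eigenvalues of $X=[a,z]$ are $a\pm|z|$. The major axis of the position ellipse makes the angle $\theta=\frac12\arg(-z)$ with the first coordinate axis. When $X$ has rank one, (5) means that $X=[|z|,z]$ and $\Lambda=\lambda\Gamma$ with $\lambda\ge0$.

Let $t_*$ be an endpoint of an interval on which the tube is full. Set

$$t=t_*\pm\tau,\qquad s=\ln\tau,\qquad z=\tau^{2r}Z(s),\qquad p(\xi)=\prod_{j=1}^{2r}(\xi+j).$$

For either sign, the first equation of (7) on a rank-one arc becomes

$$(-1)^rp(\partial_s)\,[|Z|,Z]=\lambda\,\mathcal G(\Gamma)-F . \tag{8}$$

The highest derivative $Z^{(2r)}$ enters (8) through a linear isomorphism from $\mathbb C$ onto $\Gamma^\perp$, and $\langle\Gamma,\mathcal G(\Gamma)\rangle>0$. For $Z\ne0$ we can therefore solve (8) smoothly for $Z^{(2r)}$ and $\lambda$. The result is an ordinary differential equation for $\mathbf Z=(Z,\dots,Z^{(2r-1)})\in\mathbb R^{4r}$.

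Define

$$\omega_2=\sqrt5,\qquad\omega_3=\sqrt{\Omega},\quad\Omega=\tfrac12\big(35+\sqrt{889}\big).$$

**Lemma 3.** *For $G=I$ and $F=2\bar\lambda I$, equation (8) has a periodic solution $Z=Z_0e^{i\omega_rs}$ with constants $Z_0,\lambda>0$. This orbit is hyperbolic, with exactly $2r-2$ Floquet multipliers outside the unit circle.*

*Proof.* Write $\omega=\omega_r$. Equation (8) reads

$$(-1)^rp(\partial_s)|Z|=2\lambda-2\bar\lambda,\qquad(-1)^rp(\partial_s)Z=-2\lambda Z/|Z| .$$

The imaginary part of $p(i\omega)$ is $10\omega(5-\omega^2)$ for $r=2$ and $21\omega(\omega^4-35\omega^2+84)$ for $r=3$. It vanishes in both cases. The number $\kappa=(-1)^{r+1}p(i\omega)$ equals $126$ and $3360\Omega-11040$, respectively. We obtain a solution with

$$Z_0=\frac{2\bar\lambda}{\kappa-(-1)^r(2r)!}>0,\qquad\lambda=\frac{\kappa Z_0}{2}>0 .$$

Put $Z=Z_0e^{i\omega s}(1+\alpha+i\beta)$ with $\alpha,\beta$ real. Linearizing and eliminating $\lambda$ gives

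$$p(\partial_s+i\omega)(\alpha+i\beta)+p(\partial_s)\alpha-i\,p(i\omega)\beta=0 .$$

Write $p(\xi+i\omega)=p_R(\xi)+ip_I(\xi)$ with real polynomials $p_R,p_I$. The Floquet exponents are the $4r$ roots of

$$\Delta=(p_R+p)\big(p_R-p(i\omega)\big)+p_I^2 .$$

As computed below, $\Delta$ is a polynomial in $m=\xi(\xi+2r+1)$. Each value of $m$ gives two exponents with sum $-(2r+1)$. One of them has positive real part exactly when

$$(\operatorname{Im}m)^2+(2r+1)^2\operatorname{Re}m>0 . \tag{9}$$

*Case $r=2$.* Here $p=(m+4)(m+6)$, $p_R=m^2-20m-126$ and $p_I^2=20m^2(4m+25)$. Hence

$$\Delta=2m(m+4)(m^2+11m+255).$$

The roots $(-11\pm i\sqrt{899})/2$ of the last factor satisfy (9).

*Case $r=3$.* Using $\Omega^2=35\Omega-84$, we find

$$
\begin{aligned}
p&=(m+6)(m+10)(m+12),\\
p_R&=m^3+(28-15\Omega)m^2+(210\Omega-1008)m+\kappa,\\
p_I^2&=\Omega\,m^2(4m+49)(3m+56-10\Omega)^2 .
\end{aligned}
$$

Hence $\Delta=2m(m+6)q(m)$, where

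$$q=m^4+(50-\tfrac92\Omega)m^3+(342\Omega-272)m^2+(24282\Omega-54096)m+1595160\Omega-4072320 .$$

Compare $q$ with $\tilde q=(m^2+63m+2615)(m^2-159m+18213)$, whose roots are $-31.5\pm i\sqrt{1622.75}$ and $79.5\pm i\sqrt{11892.75}$. On the four circles of radius $1/2$ around these roots, $|m|<136$. Since $32.40805<\Omega<32.40806$, on these circles

$$|q-\tilde q|\le0.17|m|^3+0.6|m|^2+1203|m|+3300<7\cdot10^5,$$

whereas $|\tilde q|>\frac12\cdot80\cdot130\cdot185>9\cdot10^5$. By Rouché's theorem, each disk contains one root of $q$. All four roots thus have $|\operatorname{Im}m|>39.7$ and $\operatorname{Re}m>-32$. They satisfy (9), because $39.7^2>49\cdot32$.

In both cases the remaining roots $m=0$ and $m=-2r$ give the exponents $0,-2r-1,-1,-2r$. The exponent zero is therefore simple, no other exponent is imaginary, and exactly $2r-2$ have positive real part. ∎

The junction is approached as $s\to-\infty$, so exponents with positive real part describe perturbations that die out there. We now return to the full system, in which $F$ is not constant.

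**Lemma 4.** *Fix a sign in $t=t_*\pm\tau$. There are $\tau_0>0$ and an open ball $\mathcal B\subset\mathbb R^{2r-1}$ such that, for every $\zeta_*$ near $\bar\zeta$ and every $b\in\mathcal B$, system (7) has a rank-one solution on $0<\tau\le\tau_0$ with the following properties.*

1. *As $\tau\downarrow0$, we have $(\mathbf X,\zeta)\to(0,\zeta_*)$, $|z|\asymp\tau^{2r}$ and $\lambda\asymp1$.*
2. *We have $\frac{d}{d\tau}\arg z\asymp1/\tau$ and $\arg z=\omega(\zeta_*)\ln\tau+O(1)$, where $\omega(\cdot)$ is continuous and $\omega(\bar\zeta)=\omega_r$.*
3. *The solution is continuous in $(\tau,\zeta_*,b)$. For fixed $\zeta_*$, its restriction to any interval $(0,\tau_1)$ determines $b$.*

*Proof.* Write $\zeta=\zeta_*+\tau\chi$ and adjoin to (8) the equations

$$\partial_s\tau=\tau,\qquad\partial_s\chi=-\chi\pm g(\mathbf X,\zeta_*+\tau\chi).$$

Each $X_j$ is $\tau^{2r-j}$ times a smooth function of $\mathbf Z$. We thus have an autonomous system for $(\mathbf Z,\tau,\chi)$, with parameter $\zeta_*$, which is smooth across $\tau=0$.

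For $\zeta_*=\bar\zeta$, it has the periodic orbit of Lemma 3 at $\tau=0$, $\chi=0$. The linearization is block triangular. The additional exponents are $+1$ for $\tau$ and $-1$ for $\chi$. The return map to a small transversal section therefore has a hyperbolic fixed point with $2r-1$ unstable directions.

For nearby $\zeta_*$ the periodic orbit persists, necessarily within $\tau=0$. Let $\omega(\zeta_*)$ be its angular frequency. Parametrize the local unstable manifold of the return map as a graph over $b\in\mathbb R^{2r-1}$.

The differential $d\tau$ is a left eigenvector of the linearized return map, with eigenvalue greater than one. It annihilates the stable subspace, so it cannot annihilate the unstable one. Hence the unstable manifold contains points with $\tau>0$ arbitrarily near the fixed point. Choose $\mathcal B$ around one of them, so small that $\tau_0<\tau<2\tau_0$ on $\mathcal B$ for all $\zeta_*$ near $\bar\zeta$.

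The backward orbits of these points are the required solutions. They stay close to the nominal periodic orbit, and their return times converge geometrically to the period. This proves the first two properties and continuity.

Finally, each return takes time greater than $1$ and so multiplies $\tau$ by more than $2$. Distinct points of $\mathcal B$ therefore lie on distinct orbits. ∎

Next we connect a spiral arc to the interior of the tube. For $r=3$ this requires the touch-point sequence discovered by Robbins [8]. We prove the parameter-dependent version that we need.

**Lemma 5.** *Fix a point $y_0=(\mathbf X,\zeta)$ on an arc of Lemma 4. There are a nonempty open set $\mathcal H\subset\mathbb R^{r-1}$ and an open interval $\mathcal I\subset(0,\infty)$, as close to zero as desired, with the following property.*

*If an arc of Lemma 4 is cut at a point $y$ near $y_0$, each $\eta\in\mathcal H$ defines a continuation of it, in the direction of increasing $\tau$, for any duration $\ell\in\mathcal I$. On the continuation $X\neq0$, and $X\succ0$ except at countably many instants, which do not include the last one. The endpoint is continuous in $(y,\eta,\ell)$, and the continuation determines $\eta$.*

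*Proof.* Let $\sigma=a-|z|$ be the smaller eigenvalue of $X=[a,z]$. Let $\boldsymbol\sigma=(\sigma,\dots,\sigma^{(2r-1)})$, with derivatives taken in $\tau$. We look for multipliers $\Lambda=\mu\Gamma$, where $\mu$ is a scalar measure.

Let $\psi$ consist of $\zeta$, the derivatives $z,\dots,z^{(2r-2)}$, and two components of $X_{2r-1}$ modulo $\mathcal G(\Gamma)$. Since $d\sigma=\frac12\langle\Gamma,dX\rangle$ and $\langle\Gamma,\mathcal G(\Gamma)\rangle>0$, the variables $(\boldsymbol\sigma,\psi)$ are coordinates near $y_0$. System (7) becomes

$$(-1)^r\sigma^{(2r)}=\nu-\varphi(\boldsymbol\sigma,\psi),\qquad\psi'=g_1(\boldsymbol\sigma,\psi), \tag{10}$$

where $\nu=\frac12\langle\Gamma,\mathcal G(\Gamma)\rangle\mu$ and $\varphi,g_1$ are smooth. Conditions (5) become $\sigma\ge0$, $\nu\ge0$, $\sigma\nu=0$. On a spiral arc, $\boldsymbol\sigma=0$ and $\nu>0$. Hence $y=(0,\psi_0)$ with $\varphi(0,\psi_0)>0$.

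*Case $r=2$.* Put a small atom $\eta>0$ of $\nu$ at the cut, and then follow the free field. After time $t$ we have $\sigma=\eta t^3/6+O(t^4)$, locally uniformly in $(y,\eta)$. This proves the claim.

*Case $r=3$, constant forcing.* First consider $\sigma^{(6)}=720$. An arc with double zeros at $0$ and $L$ has the form

$$\sigma=t^2(t-L)^2(t^2+\alpha t+\beta).$$

Put $\alpha^+=\alpha+2L$ and $\beta^+=L^2+\alpha L+\beta$. The Taylor coefficients of orders $2,3,4$ at the two ends are

$$
\begin{aligned}
c&=(L^2\beta,\ \ L^2\alpha-2L\beta,\ \ L^2-2L\alpha+\beta),\\
c^+&=(L^2\beta^+,\ \ L^2\alpha^++2L\beta^+,\ \ L^2+2L\alpha^++\beta^+).
\end{aligned}
$$

Their Jacobian determinants with respect to $(L,\alpha,\beta)$ are $-2L^3\beta^+$ and $-2L^3\beta$. For $\beta,\beta^+>0$, the map $c\mapsto c^+$ is therefore a local diffeomorphism with determinant $\beta/\beta^+$.

Let $\rho\approx3.13$ be the root greater than one of $\rho+\rho^{-1}=1+\sqrt6$, and take

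$$L=1,\qquad\bar\beta=\frac3{2\rho^4+5\rho^2+2},\qquad\bar\alpha=(\rho^4-1)\bar\beta-1\in(0,1).$$

Let $\bar c$ be the resulting coefficients, and put $S_\rho=\operatorname{diag}(\rho^4,\rho^3,\rho^2)$. Then $\bar c^+=S_\rho\bar c$. The first and third components hold by the choice of $\bar\alpha$ and $\bar\beta$. The second reduces to

$$(\rho+1)(\rho^2+\rho+1)(\rho^4-2\rho^3-3\rho^2-2\rho+1)=0,$$

whose last factor vanishes.

This arc is positive between its zeros. When it is followed by its copy of length $\rho$, the fifth Taylor coefficient drops from $\bar\alpha+4>0$ to $\rho(\bar\alpha-2)<0$. In (10), such a drop is a positive atom of $\nu$.

We compute the eigenvalues of $c\mapsto S_\rho^{-1}c^+$ at $\bar c$. Scaling symmetry gives the eigenvalue $1$. The quantity $\sigma'\sigma^{(5)}-\sigma''\sigma^{(4)}+\frac12(\sigma''')^2-720\sigma$ is constant on an arc, so $3c_3^2-8c_2c_4$ is preserved by $c\mapsto c^+$. This function has nonzero differential at $\bar c$, and $S_\rho$ multiplies it by $\rho^6$. This gives the eigenvalue $\rho^{-6}$. The determinant is $\rho^{-9}\rho^{-4}$, so the third eigenvalue is $\rho^{-7}$.

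*Case $r=3$, general forcing.* Put $\varphi_0=\varphi(0,\psi_0)/720$, and describe a touch point by

$$c=\varphi_0\,(\epsilon^4\bar c_2,\ \epsilon^3\hat c_3,\ \epsilon^2\hat c_4),\qquad\psi=\psi_0+\epsilon\chi .$$

After the rescaling $\sigma(t)=\varphi_0\epsilon^6\hat\sigma(t/\epsilon)$, the free equations are smooth across $\epsilon=0$. There they read $\hat\sigma^{(6)}=720$ and $\chi'=g_1(0,\psi_0)$.

The conditions $\hat\sigma(L)=\hat\sigma'(L)=0$ determine the outgoing fifth coefficient and $L$ smoothly near the model arc, since their Jacobian there is $L^5\hat\sigma''(L)>0$. We obtain a smooth map from one touch point $(\epsilon,\hat c_3,\hat c_4,\chi)$ to the next.

This map has a fixed point at $\epsilon=0$, with a block triangular linearization. The eigenvalues are $\rho$ for $\epsilon$, $\rho^{-6}$ and $\rho^{-7}$ for $(\hat c_3,\hat c_4)$, and $\rho^{-1}$ for $\chi$. Its unstable manifold is a curve parametrized by $\epsilon$ and continuous in $\psi_0$.

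For small $\epsilon>0$, the backward orbit gives infinitely many arcs with geometrically decreasing lengths. After rescaling, each is $C^5$-close to the model arc. Hence $\sigma>0$ between touch points, and the atoms are positive and summable. At the accumulation point $(\boldsymbol\sigma,\psi)\to(0,\psi_0)$, so the sequence attaches to the spiral at $y$. Its duration is continuous in $(\psi_0,\epsilon)$, by uniform convergence.

At the last touch point, add a small atom $\nu_1>0$ and follow the free field. Since $\sigma''>0$ there, $\sigma$ stays positive for a short, locally uniform time. Take $\eta=(\epsilon,\nu_1)$ in a small neighborhood of one such choice, and let $\mathcal I$ consist of durations that end on this last free arc. Both parameters can be read off at the last touch point. ∎

## V. Tube-Constrained Covariance Steering

**Theorem 1.** *Let $r\in\{2,3\}$, let Assumption 1 hold, and fix $T>0$ and $\varepsilon\in(0,1)$. There is an open set $\mathcal O$ of data $(\pi,\Sigma_i,\Sigma_f)$, containing points with $\pi=\bar\pi$, on which the following hold.*

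1. *Problem (3) has a unique solution. It is the same for both terminal conditions and is generated by a Lipschitz feedback gain.*
2. *We have $\Sigma\succ0$, $X(0)\succ0$ and $X(T)\succ0$. The tube is full, $X=0$, exactly on an interval $[t_-,t_+]$ with $0<t_-<t_+<T$.*
3. *At $t=t_\pm\pm\tau$ with $\tau>0$ small, $X$ has rank one and $\operatorname{tr}X\asymp\tau^{2r}$. The angle of the major axis is strictly monotone, and*
$$|\theta|=\frac{\omega_\pm}{2}\ln\frac1\tau+O(1)\quad\text{as }\tau\downarrow0,\qquad|\omega_\pm-\omega_r|<\varepsilon .$$

*In particular, the ellipse makes infinitely many turns just before $t_-$ and just after $t_+$.*

*Proof.* We build extremals outward from $t=T/2$. Choose $\zeta(T/2)$ near $\bar\zeta$, which includes choosing $\pi$, and set

$$\mathbf X=0,\qquad\dot\zeta=g(0,\zeta),\qquad\Lambda=\mathcal G^{-1}\big(F(0,\zeta)\big).$$

Since $\bar\zeta$ is an equilibrium, this solution exists on $[0,T]$, stays near $\bar\zeta$, and has $\Lambda\succ0$.

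Keep it on $[t_-,t_+]$, where $t_-=\tau_-+\ell_-$ and $t_+=T-\tau_+-\ell_+$. At $t_\pm$, attach the arc of Lemma 4 with $\zeta_*=\zeta(t_\pm)$ and parameter $b_\pm$. Cut that arc at $\tau=\tau_\pm$, and continue it by Lemma 5 with parameter $\eta_\pm$ for the duration $\ell_\pm$.

Fix one such choice with $\zeta(T/2)=\bar\zeta$ and $t_-<T/2<t_+$. By Lemmas 4 and 5, the construction gives an extremal on $[0,T]$ for all parameters in an open neighborhood of this choice. After shrinking the neighborhood, these extremals have properties 2 and 3, with $\omega_\pm=\omega(\zeta(t_\pm))$. By Lemma 1, each has property 1 for its own boundary covariances.

Each side contributes the parameters $(b,\tau,\eta,\ell)$, which number

$$(2r-1)+1+(r-1)+1=3r .$$

The vector $\zeta(T/2)$ contributes $\pi$ and $n(n+1)-6r$ more. Thus

$$\Phi:\ \text{parameters}\longmapsto\big(\pi,\Sigma(0),\Sigma(T)\big)$$

is a continuous map between spaces of the same dimension, $\dim\pi+n(n+1)$.

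The map $\Phi$ is injective. By Lemma 1, its value determines the extremal. The extremal determines $\zeta(T/2)$, and the set $\{X=0\}$ gives $t_\pm$. The maximal interval around $T/2$ on which $\det X=0$ gives $\tau_\pm$ and hence $\ell_\pm$. Lemmas 4 and 5 then give $b_\pm$ and $\eta_\pm$.

By invariance of domain, the image $\mathcal O$ of $\Phi$ is open. ∎

*Remark.* The optimal covariance is not piecewise $C^{2r}$ with one-sided limits, since otherwise $X/\tau^{2r}$ would converge at the junction. The multiplier does not fade there either. Its norm stays bounded away from zero while its range rotates with the major axis.

We now turn to the SDP. Along consecutive noncircular ellipses, we measure the net rotation by adding the smallest signed angles between successive major axes.

**Theorem 2.** *Let $(\pi,\Sigma_i,\Sigma_f)\in\mathcal O$ with $Q\succeq0$, and let $\Sigma(\cdot)$ solve (3). For either terminal condition and all large $N$, problem (2) has an optimal solution, and every optimal solution satisfies*

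$$\max_k\|\Sigma_k-\Sigma(kh)\|=O(\sqrt h). \tag{11}$$

*On a window of consecutive steps before $t_-$, and on another after $t_+$, the net number of full turns of its major axis is at least*

$$\frac{\omega_\pm}{16\pi r}\ln N-O(1).$$

*Proof.* Let $J^*$ be the optimal value of (3). We first construct a feasible point of (2) with cost $J^*+O(h)$.

Every smooth curve $y(t)\in\mathbb R^2$ is the position of a trajectory of $\dot\xi=A\xi+Bu$. For such a trajectory, $(E,V)=(\xi\xi^{\mathsf T},u\xi^{\mathsf T})$ solves the linear equation $\dot E=\operatorname{sym}(AE+BV)$.

Let $\phi$ be smooth, compactly supported in $(0,T)$, and equal to one near $\{\det X=0\}$. Adding the solutions for $y=\phi e_1$ and $y=\phi e_2$ gives $(E^\circ,V^\circ)$, which vanishes at both ends and has $CE^\circ C^{\mathsf T}=\phi^2I$. Linear combinations also give solutions $(E_H,V_H)$, linear in $H\in\mathbb S^n$, with $E_H(0)=0$ and $E_H(T)=H$.

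For small $\delta\ge0$ and $H$, the covariance $\Sigma^{\delta,H}=\Sigma-\delta E^\circ+E_H$ is generated by the gain

$$(K\Sigma-\delta V^\circ+V_H)(\Sigma^{\delta,H})^{-1},$$

which is uniformly Lipschitz in time. Apply the samples of this gain to the discrete system. By the usual Euler estimate, the resulting covariances differ from $\Sigma^{\delta,H}(kh)$ by at most $c_1h$, uniformly in $(\delta,H)$.

The terminal error is continuous in $H$. Brouwer's fixed point theorem therefore gives an $H$ with $\|H\|\le c_1h$ that cancels it. Also, $X+\delta\phi^2I\succeq\delta I$ for small $\delta$. Taking $\delta$ to be a sufficiently large multiple of $h$ enforces the tube constraint, and the cost is $J^*+O(h)$.

Now take any feasible point with at most this cost. Since $Q\succeq0$ and $R\succ0$, the sum $h\sum_k\operatorname{tr}Y_k$ is bounded. The inequality

$$\operatorname{tr}\Sigma_{k+1}\le(1+c_2h)\operatorname{tr}\Sigma_k+c_2h(1+\operatorname{tr}Y_k)$$

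then bounds $\max_k\|\Sigma_k\|$ and $h\sum_k\|M_k\|$ independently of $N$. In particular, the minimum in (2) is attained.

For a minimizer, let $\tilde\Sigma$ be the piecewise linear interpolation of the $\Sigma_k$. It satisfies the tube constraint at all times, by convexity. On $[kh,(k+1)h]$, both

$$\tilde\Sigma-\Sigma_k\qquad\text{and}\qquad\dot{\tilde\Sigma}-\operatorname{sym}(A\Sigma_k+BU_k)-W$$

are $O(h(1+\|M_k\|))$. The computation behind (6) thus holds with a total error $O(h)$, and with $J_0=J^*$. Dropping its last two terms gives

$$\sum_k\int_{kh}^{(k+1)h}\operatorname{tr}\big([-K\ \ I]M_k[-K\ \ I]^{\mathsf T}\big)\,dt=O(h).$$

Since $M_k\succeq0$, the quantity $\|U_k-K\Sigma_k\|_F^2$ is at most $\|\Sigma_k\|$ times this integrand. Hence $\tilde\Sigma$ satisfies the first equation of (4) with a residual that is $O(\sqrt h)$ in $L^1$. Grönwall's inequality gives (11).

Finally, write $I-C\Sigma_kC^{\mathsf T}=[a_k,z_k]$. Consider the steps with $c_3h^{1/(4r)}\le\tau\le\tau_\pm$, where $c_3$ is large. By (11) and $|z|\asymp\tau^{2r}$, these steps have $|z_k-z(kh)|\le|z(kh)|/2$. The arguments of $z_k$ and $z(kh)$ therefore differ by at most $30^\circ$.

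Successive values of $\arg z(kh)$ differ by $O(h/\tau)=o(1)$. The discrete net rotation thus equals the continuous one up to $O(1)$. By Theorem 1, its magnitude is $\frac{\omega_\pm}{8r}\ln N+O(1)$ radians. ∎

## VI. Examples and Discussion

Consider minimum-effort steering, $Q=0$, of a planar double or triple integrator with $W_1=\operatorname{diag}(w_1,\dots,w_r)\succ0$. The triple integrator of [6], whose noise matrix is a multiple of the identity, is the Euler discretization of such a plant.

For $\bar\lambda=k^{2r}$, rescaling time shows that the stationary position variance of each axis is $\sum_j\gamma_jw_jk^{1-2j}$, with constants $\gamma_j>0$. This expression takes every positive value as $k$ varies. Assumption 1 therefore holds, and both theorems apply for every circular tube and every horizon. Table I lists the constants of the nominal spirals of Lemma 3.

**Table I.** Constants of the nominal spirals.

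| | $r=2$ | $r=3$ |
|---|---|---|
| Frequency $\omega_r$ | $2.236$ | $5.693$ |
| Factor by which $\tau$ shrinks per half turn | $16.6$ | $3.02$ |
| Factor by which the slack shrinks per half turn | $7.6\cdot10^4$ | $7.5\cdot10^2$ |
| $\Vert\Lambda\Vert/\bar\lambda$ | $42/17$ | $1.985$ |

The slack decays quickly, so the rotation would be hard to see in a plot of confidence ellipses. In the continuous-time multiplier it has an amplitude of order one.

Theorem 1 does not say how large $\mathcal O$ is. For $r=2$, however, every junction of the equation obtained by freezing the coefficients of (7) at the nominal point obeys a simple dichotomy.

**Proposition 1.** *Let $X$ and a finite measure $\Lambda$ satisfy (5) and $X^{(4)}=2\Lambda-2\bar\lambda I$ on $(-\tau_0,\tau_0)$. Suppose that $X=0$ exactly when $\tau\le0$. Then either all $X(\tau)$ have common eigenvectors, or $\theta$ is strictly monotone on $(0,\tau_0)$ and unbounded as $\tau\downarrow0$.*

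*Proof.* For $\tau>0$ we have $\Lambda=\mu\Gamma$, with $\mu\ge0$ supported where $|z|=a>0$. Every real projection $y=\operatorname{Re}(e^{-i\phi}z)$ therefore satisfies $y^{(4)}=-(2\mu/a)\,y$, with $y(0)=y'(0)=y''(0)=0$.

If $y(\tau_1)=y'(\tau_1)=0$ for some $\tau_1>0$, integration by parts gives

$$\int_0^{\tau_1}(y'')^2\,d\tau+\int_{(0,\tau_1)}\frac{2y^2}{a}\,d\mu=0 .$$

Then $y\equiv0$ by uniqueness for the linear equation, and $z$ stays on a fixed line. This is the first alternative.

Otherwise $z$ and $z'$ are always linearly independent over $\mathbb R$, so $\arg z$ is strictly monotone. Suppose that it is bounded as $\tau\downarrow0$. Then every projection has a fixed strict sign near zero. Choose one with $y'''(0^+)=0$ and $y>0$ near zero. It satisfies $y^{(4)}\le0$ with zero initial data, which forces $y\le0$, a contradiction. ∎

Proposition 1 suggests that spinning is typical once the principal axes are not fixed by symmetry, but we have not proved this for problem (3). We also do not claim that the constant in Theorem 2 is sharp, and we do not treat strongly anisotropic plants or the three-dimensional quadrotor of [6].
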